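# Minimax Thresholds for Variable Selection in Multicategory Outcome Weighted Margin-based Learning

Claude

*Autonomous unpublished manuscript*

## A1. Statistical Learning Theory

This paper determines when the covariates used by a linear individualized treatment rule (ITR) can be recovered, with no condition on how the covariates depend on one another. The starting point is Theorem S1 in the supplement of C. Zhang et al. (2020). It asserts that $l_1$ penalized multicategory outcome weighted margin-based learning (MOML) is selection consistent for a smooth loss, sub-Gaussian rewards, fixed sparsity and $\log p=o(n^{1/2})$.

Section A1.1 shows that this assertion fails as stated, and that no other symmetric penalty can repair it. Section A1.2 contains the main result: the smallest signal that permits selection, up to constants, as a function of the sample size, dimension, sparsity, reward tails and loss. Section A1.3 obtains the conclusion of Theorem S1 for a different selector under weaker assumptions, and Section A1.4 treats excess risks. All proofs are in Section A2.

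### A1.1 Selection Inconsistency of Symmetric Approaches

We observe $n$ independent copies of $(X,A,R)$, where $X\in\mathbb R^p$ holds the covariates, $A\in\{1,\dots,k\}$ is the treatment and $R$ is the reward. The propensity $\pi_A(X)$ is known. Let $W_1,\dots,W_k\in\mathbb R^{k-1}$ be the unit vertices of a centered regular simplex. Put $V=W_A$ if $R\ge0$ and $V=-W_A$ otherwise, and let
$$w=|R|/\pi_A(X),\qquad Z=(V,X_1V,\dots,X_pV).$$
For $\beta=(\beta_0,\dots,\beta_p)$ with $\beta_q\in\mathbb R^{k-1}$, the MOML risk of the function $\beta_0+\sum_q\beta_qx_q$ is
$$L(\beta)=E\{w\,\ell(\langle\beta,Z\rangle)\}.$$
Write $[p]=\{1,\dots,p\}$ and $\operatorname{supp}\beta=\{q\in[p]:\beta_q\ne0\}$. The goal is to find the support $S$ of a minimizer $\beta^*$ of $L$.

A selector $\tilde S$ is *symmetric* if permuting the covariates permutes its output in the same way.

**Proposition 1.** *Let $k=2$, let $\ell$ be the logistic loss, and let $p_n\to\infty$ at any rate. There is a fixed distribution with covariates in $[0,1]^\infty$, absolutely continuous finite-dimensional covariate marginals, $|R|=1$, $\pi_A=1/2$, and a unique $\beta^*$ with $S=\{1\}$, for which every symmetric selector based on the first $p_n$ covariates satisfies*
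$$\limsup_n \operatorname{pr}(\tilde S=S)\le 1/2.$$

With $p_n=\lfloor n^{1/2}\rfloor$, this distribution meets every hypothesis of Theorem S1. The $l_1$ penalized objective is then almost surely strictly convex, so the support of its minimizer is a symmetric selector. Thus Theorem S1 needs a further assumption. One must either quantify the signal or give up symmetry, and the next two sections take these routes in turn.

### A1.2 The Minimax Threshold for Selection Consistency

Most selection theory restricts the design. The lasso needs an irrepresentable condition (Zhao and Yu, 2006), which nonconvex penalties replace by restricted curvature (Loh and Wainwright, 2017). X. Zhang et al. (2016) treated the hinge loss. Kubkowski and Mielniczuk (2019) reached $\log p=o(n)$ for convex Lipschitz losses, assuming quadratic growth of the risk and a restricted eigenvalue bound. For ITRs with two treatments, see Song et al. (2015) and Y. Zhang et al. (2026).

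The closest work measures the signal by the gap in fit between the true model and its competitors (Shen et al., 2013; Guo et al., 2020; see also Roy et al., 2023, and Gao and Aragam, 2025). In the linear model with sub-Gaussian noise, Guo et al. showed that best subset selection succeeds if the gap is of order $\log(p)/n$ for each wrongly included covariate. Their necessary condition concerns the exchange of a single covariate. We also use a gap, but allow misspecification, nonsmooth losses and heavy-tailed weights, and prove matching bounds over all selectors. To our knowledge, the resulting thresholds are new.

For $T\subseteq[p]$, let $L(T)=\inf\{L(\beta):\operatorname{supp}\beta\subseteq T\}$, and let $L^*=L([p])$. Three conditions are used.

**Condition 1 (C1).** Each covariate takes values in $[-1,1]$.

The covariates may be discrete or exactly collinear.

**Condition 2 (C2).** $E\Phi(w)\le1$. Here $\Phi$ is continuous and strictly increasing on $[0,\infty)$, $\Phi(0)=0$, $\Phi(1)=1$, and $\Phi(u)/u$ is nondecreasing. Moreover, $\Phi(u)/u^2$ is either nonincreasing (*heavy* tails) or nondecreasing (*light* tails).

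The bound 1 only fixes the unit of the rewards. The choice $\Phi(u)=u^\alpha$ gives a moment condition. The choice $\Phi(u)=(e^{u^2}-1)/(e-1)$ covers sub-Gaussian rewards with propensities bounded away from zero. We write $\Psi=\Phi^{-1}$.

**Condition 3 (C3).** The loss $\ell:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $\ell'(0)<0$.

This is the usual calibration condition (Bartlett et al., 2006), and it admits the hinge loss.

Fix $B>0$. For $\Delta>0$, let $\mathcal P(s,\Delta)$ consist of the distributions satisfying C1 and C2 for which $L$ has a minimizer $\beta^*$ with $\|\beta^*\|_1\le B$ whose support $S$ satisfies $|S|\le s$ and
$$L(T)\ge L^*+\Delta\quad\text{for all }T\ne S\text{ with }|T|\le|S|.\tag{A1.1}$$
Then $S$ is the unique smallest support of a minimizer.

Let $\varepsilon=\log(p)/n$. For $r\ge1$, define $\rho(r)$ in three cases.

- **Case I.** The tails are heavy and $\ell$ is any loss satisfying C3. Set $\rho(r)=\varepsilon\Psi(1/\varepsilon)$.
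- **Case II.** The tails are light and $\ell$ is affine on $(-\infty,0]$, as are the hinge loss and all large-margin unified machine (LUM) losses. Set $\rho(r)=\varepsilon^{1/2}$.
- **Case III.** The tails are light and $\ell''$ is continuous and positive, as for the logistic and exponential losses. Set $\rho(r)=r\varepsilon\,\Psi\{1/(r^2\varepsilon)\}$.

In Cases I and II, put $\delta=\rho(1)$. In Case III, put $\delta=\rho(s_*)$, where $s_*$ is the largest integer $r\le s$ with $r^2\rho(r)\le1$.

The selector uses truncated weights. With $M=\Psi(1/\varepsilon)$, let
$$\hat L(\beta)=\frac1n\sum_{i=1}^n\min(w_i,M)\,\ell(\langle\beta,Z_i\rangle),\qquad \hat L(T)=\min_{\|\beta\|_1\le B,\ \operatorname{supp}\beta\subseteq T}\hat L(\beta).$$
Call $T$ *admissible* if
$$\hat L(T)\le\hat L(U)+K\rho(|U|)\quad\text{for every }U\supsetneq T.$$
The set $[p]$ is always admissible. Let $\hat S$ be an admissible set of smallest size, and let $\hat\beta$ attain $\hat L(\hat S)$. This comparison rule, in the spirit of Lepski (1990), uses neither $s$ nor $\Delta$.

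**Theorem 1.** *Suppose C3 holds and one of Cases I–III applies. There is $B_0=B_0(\ell,k)$ such that for each $B\ge B_0$ there are constants $K,C,c>0$, depending only on $(\ell,k,B)$, with the following properties whenever $p\ge17$, $s\ge2$ and $\log p\le n$.*

*(i) If $\Delta\ge C\delta$, then $\operatorname{pr}(\hat S\ne S)\le1/p$ for every distribution in $\mathcal P(s,\Delta)$.*

*(ii) If $\Delta\le c\delta$, then every selector has error probability at least $1/2$ under some distribution in $\mathcal P(s,\Delta)$. In Case III, this part assumes $p\ge\min(s^2,n^{2/3})$.*

Table 1 gives the order of $\delta$ for common tails.

| Weights | Hinge and LUM losses | Logistic and exponential losses |
|---|---|---|
| $Ew^\alpha\le1$, $1<\alpha\le2$ | $\varepsilon^{1-1/\alpha}$ | $\varepsilon^{1-1/\alpha}$ |
| $Ew^\alpha\le1$, $\alpha>2$ | $\varepsilon^{1/2}$ | $\min\{s^{1-2/\alpha}\varepsilon^{1-1/\alpha},\ \varepsilon^{(2\alpha-2)/(3\alpha-2)}\}$ |
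| Sub-Gaussian | $\varepsilon^{1/2}$ | $\min\{s\varepsilon\log^{1/2}(e/\varepsilon),\ \varepsilon^{2/3}\log^{1/3}(e/\varepsilon)\}$ |

Table 1: Minimax risk gap for exact selection, with $\varepsilon=\log(p)/n$.

For a fixed gap, $\log p=o(n)$ and any moment of order above one suffice, whatever the sparsity. Curvature of the loss helps only beyond two moments. Every LUM loss, including the soft one, has the same threshold as the hinge loss.

For curved losses, sparsity costs exactly the factor $s^{1-2/\alpha}$ until the threshold saturates. Proving that this factor is necessary requires exponentially many supports that are hard to distinguish, although even a single wrong covariate incurs the full gap. We construct them from low-density parity-check codes.

The theorem has some limits. It describes the worst case over designs, and particular designs can be easier. The selector requires $B$ and $\Phi$, and searches over subsets. For light tails and a loss outside Cases II and III, the proofs only place the threshold between constant multiples of $\varepsilon\Psi(1/\varepsilon)$ and $\varepsilon^{1/2}$.

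### A1.3 Selection Consistency for a Fixed Distribution

We return to the setting of Theorem S1, where one distribution on infinitely many covariates is fixed and no gap is assumed. Symmetry is broken by backward elimination in a fixed order. For elimination based on risk increments, see Dasgupta et al. (2019).

Start with $T=[p]$. For $q=p,p-1,\dots,1$, delete $q$ from $T$ if
$$\hat L(T\setminus\{q\})\le\hat L([p])+\tau.$$
Call the result $\check S$. It requires $p+1$ convex programs. Let $\Lambda(B)$ be the Lipschitz constant of $\ell$ on $[-B,B]$.

**Theorem 2.** *Suppose C1 and C3 hold, and $L$ has a unique minimizer among finitely supported $\beta$. Suppose $E\Phi(w)<\infty$ for a heavy $\Phi$ with $\Phi(u)/u\to\infty$. Let $p=p_n\to\infty$ with $\log p=o(n)$, and define $\hat L$ using $\varepsilon_n=\log(np)/n$. Let $B=B_n\to\infty$ slowly enough that*
$$\gamma_n=\Lambda(B_n)B_n\varepsilon_n\Psi(1/\varepsilon_n)\to0,$$
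*and take $\tau=\gamma_n^{1/2}$. Then almost surely $\check S=S$ for all large $n$.*

For example, $E\{w\log(1+w)\}<\infty$ is enough. Compared with Theorem S1, the dimension may be larger, and smoothness, absolute continuity and sub-Gaussian tails are all dropped.

The proof also gives a uniform statement in Cases I and II. On the subclass where the gap in (A1.1) holds for every $T\not\supseteq S$, backward elimination attains the threshold $\delta$, and the lower bound of Theorem 1 remains valid.

### A1.4 Convergence Rate of Excess Risks

Write $\mathcal E(\beta)=L(\beta)-L^*$. No gap is needed to control this quantity.

**Theorem 3.** *In the setting of Theorem 1, suppose C1 and C2 hold and $L$ has a minimizer with $\|\beta^*\|_1\le B$ and at most $s$ covariates. Then $\mathcal E(\hat\beta)\le8K\rho(s)$ with probability at least $1-1/p$.*

For sub-Gaussian weights and fixed $s$, the rate is $\{\log(p)/n\}^{1/2}$ in Case II and at most $\log(p)(\log n)^{1/2}/n$ in Case III. Theorem S2 of C. Zhang et al. (2020) states the rate $\log(p)/n^{1/2}$.

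## A2. Technical Proofs of Theorems

Unless indicated otherwise, $C$ and $c$ are positive constants that depend only on $(\ell,k,B)$ and may change from line to line. A *sign* is a random variable with values $\pm1$, and it is *fair* if its mean is zero.

**Proof of Proposition 1:** Let $X_1$ be uniform on $[1/4,3/4]$. For $q\ge2$, let $X_q=X_1+h_qU_q$, where the $U_q$ are uniform on $[-1,1]$, all these variables are independent, and $h_q\in(0,1/4]$ is chosen below. Let $Y$ be a sign with $\operatorname{pr}(Y=1\mid X)=1/(1+e^{-X_1})$. Take $A$ uniform and independent of $(X,Y)$, and put $R=YW_A$.

Then $V=Y$ and $w=2$, and the conditional risk is uniquely minimized by the score $X_1$. The covariate marginals have densities, so $\beta^*$ is unique and $S=\{1\}$.

Suppose $h_2,\dots,h_{q-1}$ have been chosen. Let $\psi(x_1,z)$ be the joint density of $X_1$ and $(X_2,\dots,X_{q-1},A,R)$ with respect to Lebesgue and counting measure. Including $X_q$ multiplies this density by $\kappa(x_q-x_1)$, where $\kappa$ is the uniform density on $[-h_q,h_q]$. Since $\kappa$ is even, exchanging $X_1$ and $X_q$ changes the joint density in $L^1$ by
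$$\int\kappa(h)\,\|\psi(\cdot+h,\cdot)-\psi\|_1\,dh.$$
This tends to zero with $h_q$, by continuity of translation in $L^1$. Only finitely many $n$ have $p_n=q$. Choose $h_q$ so that the integral is at most $n^{-2}$ for all of them.

For $q=p_n\ge2$, the exchange then changes the law of the sample by at most $1/n$ in total variation. Symmetry gives $\operatorname{pr}(\tilde S=\{1\})\le\operatorname{pr}(\tilde S=\{q\})+1/n$. The two events are disjoint, which proves the claim. ■

**Proof of Theorem 1:** We first record some properties of $\rho$. For light tails, $\Psi(y)/y^{1/2}$ is nonincreasing and equals 1 at $y=1$. In Case III, $\rho(r)=\varepsilon^{1/2}\Psi(y)/y^{1/2}$ with $y=1/(r^2\varepsilon)$. Since $\Psi$ is also increasing, in every case
$$\rho\text{ is nondecreasing},\qquad\rho(jr)\le j\rho(r)\quad(j\ge1).\tag{A2.1}$$

In Case III, $\rho(1)\le\varepsilon^{1/2}\le1$, so $s_*$ exists. If $s_*^2\varepsilon>1$, then $\rho(s_*)\ge\varepsilon^{1/2}>1/s_*$, contrary to the definition of $s_*$. Hence $\Psi\{1/(s_*^2\varepsilon)\}\ge1$, and
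$$s_*^3\varepsilon\le s_*^2\rho(s_*)\le1.\tag{A2.2}$$
In particular, $p\ge\min(s^2,n^{2/3})$ implies $p\ge s_*^2$.

Part (i) rests on two lemmas. Let $\mathcal B=\{\beta:\|\beta\|_1\le B\}$, let $\beta^*\in\mathcal B$ minimize $L$, and put
$$D_\beta=\ell(\langle\beta,Z\rangle)-\ell(\langle\beta^*,Z\rangle).$$
The empirical and population means are denoted by $P_n$ and $P$.

**Lemma 1.** *Let $\omega$ be a function of $w$ with values in $[0,m]$. For any $\varepsilon\ge\log(p)/n$, with probability at least $1-e^{-4n\varepsilon}$,*
$$\sup_{\beta\in\mathcal B}|(P_n-P)\omega D_\beta|\le C_k\Lambda(B)B\{(\varepsilon E\omega^2)^{1/2}+m\varepsilon\},$$
*where $C_k$ depends only on $k$.*

**Lemma 2.** *Under C1–C3, there is $K=K(\ell,k,B)$ such that, with probability at least $1-1/p$,*
$$|\hat L(\beta)-\hat L(\beta^*)-\mathcal E(\beta)|\le\tfrac12\mathcal E(\beta)+K\rho(|U|)$$
*for all nonempty $U\supseteq S$ and all $\beta\in\mathcal B$ supported in $U$. In Cases I and II, the term $\mathcal E(\beta)/2$ on the right can be omitted.*

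Work on the event of Lemma 2. For $U\supsetneq S$ we have
$$\hat L(U)\ge\hat L(\beta^*)-K\rho(|U|)\ge\hat L(S)-K\rho(|U|).$$
Thus $S$ is admissible and $|\hat S|\le|S|$. This settles the case $S=\emptyset$.

Otherwise let $r=|S|$ and $U=\hat S\cup S$. Admissibility of $\hat S$ gives
$$\hat L(\hat\beta)\le\hat L(U)+K\rho(2r)\le\hat L(\beta^*)+K\rho(2r),$$
and this is also true if $U=\hat S$. Lemma 2 and (A2.1) now yield
$$\mathcal E(\hat\beta)\le4K\rho(2r)\le8K\rho(r).\tag{A2.3}$$
If $\hat S\ne S$, then (A1.1) gives $\mathcal E(\hat\beta)\ge\Delta$. This proves (i) in Cases I and II with any $C>8K$.

In Case III it remains to show $r\le s_*$. Some $q\in S$ has $\|\beta_q^*\|_1\le B/r$. Set this block to zero. Since $\nabla L(\beta^*)=0$ and $Ew\le1+E\Phi(w)\le2$, Taylor's formula and (A1.1) give
$$\Delta\le C_1/r^2,\qquad C_1=B^2\max_{[-B,B]}\ell''.$$
If $r>s_*$, then $s_*+1\le s$, and maximality of $s_*$ implies
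$$r^{-2}\le(s_*+1)^{-2}<\rho(s_*+1)\le2\delta.$$
This is impossible when $\Delta\ge2C_1\delta$. So (i) holds with $C>\max(8K,2C_1)$.

For part (ii), call $P_1,\dots,P_J\in\mathcal P(s,\Delta)$ a *hard family at level $\Delta$* if $J\ge16$, their supports $S$ are distinct, and some distribution $Q$ satisfies
$$n\,\mathrm{KL}(P_j\|Q)\le\tfrac14\log J\quad\text{for all }j.$$
By Fano's inequality, the average success probability of any selector over such a family is at most $(\frac14\log J+\log2)/\log J\le1/2$.

**Lemma 3.** *For every $\Phi$ and $\ell$, there is a hard family at level $c\varepsilon\Psi(1/\varepsilon)$.*

**Lemma 4.** *In Case II, there is a hard family at level $c\varepsilon^{1/2}$.*

**Lemma 5.** *There is an absolute constant $r_0$ such that in Case III, if $s_*\ge r_0$ and $p\ge s_*^2$, there is a hard family at level $c\rho(s_*)$.*

The classes $\mathcal P(s,\Delta)$ grow as $\Delta$ decreases. These lemmas therefore prove (ii), except in Case III with $s_*<r_0$. There $\delta\le r_0\varepsilon\Psi(1/\varepsilon)$ by (A2.1), and Lemma 3 applies. It remains to prove the five lemmas.

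**Proof of Lemma 1:** We use Talagrand's inequality in the following form (Bousquet, 2002). For a separable class of functions with $|f|\le b$ and $Pf^2\le\nu$, with probability at least $1-e^{-t}$,
$$\sup_f|(P_n-P)f|\le C_0\Big\{E\sup_f|(P_n-P)f|+(\nu t/n)^{1/2}+bt/n\Big\},$$
where $C_0$ is absolute.

For $\beta\in\mathcal B$, all margins lie in $[-B,B]$. Thus $\omega D_\beta$ is a $\Lambda(B)$-Lipschitz function of $\omega\langle\beta-\beta^*,Z\rangle$ that vanishes at zero. We bound the expectation by symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12). After enlarging $C_0$, this gives, for any $\mathcal C\subseteq\mathcal B$ and with probability at least $1-e^{-t}$,
$$\sup_{\mathcal C}|(P_n-P)\omega D_\beta|\le C_0\Lambda(B)\{\mathfrak R+(\nu t/n)^{1/2}+mBt/n\}.\tag{A2.4}$$
Here, with independent fair signs $\sigma_i$,
$$\mathfrak R=E\sup_{\mathcal C}\Big|\frac1n\sum_i\sigma_i\omega_i\langle\beta-\beta^*,Z_i\rangle\Big|,\qquad\nu=\sup_{\mathcal C}E\,\omega^2\langle\beta-\beta^*,Z\rangle^2.$$

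Take $\mathcal C=\mathcal B$, so that $\nu\le4B^2E\omega^2$. The vector $Z$ has $d=(k-1)(p+1)$ coordinates, each in $[-1,1]$. Hölder's inequality and Bernstein's maximal inequality give
$$\mathfrak R\le2B\,E\Big\|\frac1n\sum_i\sigma_i\omega_iZ_i\Big\|_\infty\le C_0B\Big\{\Big(\frac{E\omega^2\log(2d)}n\Big)^{1/2}+\frac{m\log(2d)}n\Big\}.$$
Since $\log(2d)\le C_kn\varepsilon$, the choice $t=4n\varepsilon$ proves the lemma. □

**Proof of Lemma 2:** Let $\tilde w=\min(w,M)$. As $\Phi(u)/u$ is nondecreasing,
$$E(w-\tilde w)\le E\{wI(w>M)\}\le\frac{M}{\Phi(M)}E\Phi(w)\le M\varepsilon.$$
Hence, for $\beta\in\mathcal B$,
$$|\hat L(\beta)-\hat L(\beta^*)-\mathcal E(\beta)|\le|(P_n-P)\tilde wD_\beta|+2\Lambda(B)BM\varepsilon.\tag{A2.5}$$
For heavy tails, $E\tilde w^2\le M^2E\Phi(w)/\Phi(M)\le M^2\varepsilon$. For light tails, $E\tilde w^2\le2$ and $M\varepsilon\le\varepsilon^{1/2}$. Lemma 1 then proves Cases I and II, using only the convexity of $\ell$.

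In Case III we split the weights again, at a level that depends on the model size. Fix $r\in[p]$, and let $m=\Psi\{1/(r^2\varepsilon)\}\le M$ and $\rho=\rho(r)=mr\varepsilon$. Write
$$\tilde w=\omega+\omega',\qquad\omega=wI(w\le m),\qquad\omega'=\tilde wI(w>m).$$

*Large weights.* Light tails give $E\omega'^2\le m^2/\Phi(m)=m^2r^2\varepsilon$. Also $M\varepsilon=\rho(1)\le\rho$. By Lemma 1, outside an event of probability $p^{-4}$,
$$\sup_{\mathcal B}|(P_n-P)\omega'D_\beta|\le C\rho.\tag{A2.6}$$

*Small weights.* We localize as in Bartlett et al. (2005). Let $N(\beta)^2=E\,\omega\langle\beta-\beta^*,Z\rangle^2$ and $\mu=\min_{[-B,B]}\ell''>0$. Taylor's formula at $\beta^*$ gives $\mathcal E(\beta)\ge\mu N(\beta)^2/2$ on $\mathcal B$. For $U\supseteq S$ with $|U|=r$ and an integer $j\ge0$, let
$$\mathcal C_{U,j}=\{\beta\in\mathcal B:\operatorname{supp}\beta\subseteq U,\ N(\beta)^2\le4^j\rho\}.$$
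On this set $\nu\le m4^j\rho$. The functions $\omega\langle\beta-\beta^*,Z\rangle$ lie in a subspace of $L^2(P)$ of dimension at most $2kr$. Expanding in an orthonormal basis and applying the Cauchy–Schwarz inequality gives
$$\mathfrak R\le(2kr\nu/n)^{1/2}\le C2^j\rho.$$
By (A2.4) with $t=4(1+j)r\log p$, outside an event of probability $p^{-4(1+j)r}$,
$$\sup_{\mathcal C_{U,j}}|(P_n-P)\omega D_\beta|\le C2^j(1+j)\rho.\tag{A2.7}$$

There are at most $p^r$ sets $U$ of size $r$. So (A2.6) and (A2.7) hold for all $r,U,j$ with probability at least $1-5p^{-3}\ge1-1/p$.

Given $U$ and $\beta$, take the least $j$ with $\beta\in\mathcal C_{U,j}$. If $j=0$, the bound in (A2.7) is $C\rho$. If $j\ge1$, then $\mathcal E(\beta)/2\ge\mu4^{j-2}\rho$. Moreover, $C2^j(1+j)\le\mu4^{j-2}+C'$ for a constant $C'$ independent of $j$. In both situations $|(P_n-P)\omega D_\beta|\le\mathcal E(\beta)/2+C\rho$. Adding (A2.6) and using (A2.5) proves the lemma. □

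**A reduction for Lemmas 3–5:** Consider $(X,Y,v)$, where $X\in[-1,1]^p$, $Y$ is a sign, and $v\ge0$ is bounded with $E\Phi(v)\le1$. Draw $A$ uniformly and independently, and set $R=YvI(A=1)/k$. Then C1 and C2 hold, and
$$L(\beta)=\frac{G(b)}k,\qquad G(b)=E\,v\,\ell\{Yf_b(X)\},\qquad f_b(x)=b_0+\sum_qb_qx_q,$$
where $b_q=\langle W_1,\beta_q\rangle$.

A minimizer $b^*$ of $G$ gives a minimizer $\beta_q^*=b_q^*W_1$ of $L$ with the same support and with $\|\beta^*\|_1\le k^{1/2}\|b^*\|_1$. Gaps are divided by $k$, and divergences cannot increase. It therefore suffices to construct laws of $(X,Y,v)$. In each construction $\|b^*\|_1$ is bounded in terms of $\ell$ alone, and this determines $B_0$.

A sign with mean $\eta$ has divergence at most $\eta^2$ from a fair sign. We also use the function
$$F(u)=\tfrac34\ell(u)+\tfrac14\ell(-u).$$
By C3, $\ell(u)\to\infty$ as $u\to-\infty$, and $F'(0)<0$. So $F$ has a minimizer $u_0>0$, and $h_0=\ell(0)-F(u_0)>0$.

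**Proof of Lemma 3:** We use rare large values, a device familiar from mean estimation (Devroye et al., 2016). Let $X$ consist of independent fair signs. Independently, let $v=M$ with probability $\varepsilon$ and $v=0$ otherwise. Under $P_j$, $j\in[p]$, let
$$E(Y\mid X,v)=I(v>0)X_j/2.$$
Then $G(b)=\varepsilon M\,EF\{X_jf_b(X)\}$, which is minimized by $f_b=u_0X_j$.

If $b_j=0$, then given $v$ the sign $Y$ is fair and independent of $f_b(X)$. Convexity gives $G(b)\ge\varepsilon M\ell(0)$, so the gap is at least $h_0\varepsilon M$. Let $Q$ make $Y$ fair and independent of $(X,v)$. Then $n\,\mathrm{KL}(P_j\|Q)\le n\varepsilon/4=\frac14\log p$. □

**Proof of Lemma 4:** Let $v=1$ and $X=YU$, where $Y$ is a fair sign independent of $U$. With probability $3/4$, let $U=(1,0,\dots,0)$. Otherwise let $U_1=-1$ and let $U_2,\dots,U_p$ be independent signs. Under $P_j$, $2\le j\le p$, these signs are fair except that $U_j$ has mean
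$$\eta=\varepsilon^{1/2}\min\{1/2,\ 4h_0/\ell(0)\}.$$

By Jensen's inequality, setting all coefficients other than $b_1$ and $b_j$ to zero does not increase $G$. After doing so,
$$G=\tfrac34\ell(b_1)+\tfrac{1+\eta}8\ell(-b_1+b_j)+\tfrac{1-\eta}8\ell(-b_1-b_j).$$
On the set $\{G\le\ell(0)\}$, all three arguments of $\ell$ are bounded below by a constant depending only on $\ell$. This bounds $|b_1|+|b_j|$, so a minimizer of the required norm exists.

Since $\ell$ is affine on $(-\infty,0]$, the choice $b_1=b_j=u_0$ gives
$$G=F(u_0)-|\ell'(0)|u_0\eta/4.$$
If $b_j=0$, then $G=F(b_1)\ge F(u_0)$. If $b_1=0$, nonnegativity and convexity of $\ell$ give $G\ge\ell(0)-\eta\ell(0)/4\ge F(u_0)$. Hence $S=\{1,j\}$, and every $T\not\supseteq S$ has gap at least $|\ell'(0)|u_0\eta/4$.

Let $Q$ correspond to $\eta=0$. Then $n\,\mathrm{KL}(P_j\|Q)\le n\eta^2/4\le\frac14\log(p-1)$. □

**Proof of Lemma 5:** The population will have two strata. One forces a competitive support to be a codeword, but carries no information about which codeword is true. The other separates the codewords weakly. Encoding constraints by covariates is familiar from computational hardness proofs (Foster et al., 2015); here it is used for a statistical bound.

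*Step 1: the code.* We use the following result of Gallager (1963, Chapter 2). There is $\theta>0$ such that, for every sufficiently large multiple $N$ of 6, some binary $(N/2)\times N$ matrix has three ones in each column, six ones in each row, and no nonzero null vector over $\mathbb F_2$ of weight below $\theta N$.

Let $r=9\lfloor s_*/9\rfloor\in[s_*/2,s_*]$ and $N=2r/3$. Choose $r_0\ge2^{10}$ large enough that the matrix exists. Its bipartite graph has $N$ bit nodes and $N/2$ check nodes, hence $r$ nodes in all.

Let $m$ be the largest power of two with $rm^5\le p$. Since $p\ge r^2$ and $p\ge2^{20}$, we have $m\ge p^{1/10}/2\ge p^{1/20}$. Let $\mathbb A=\mathbb F_2^{\log_2m}$.

A *state* of a node is a labeling $a=(a_e)$ of its incident edges by elements of $\mathbb A$. The labels must be equal at a bit node and must sum to zero at a check node. Each node has at most $m^5$ states, so we can assign one covariate to each pair $(i,a)$ of a node and a state. Any remaining covariates are independent fair signs throughout.

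A *codeword* is a set of $r$ covariates, one for each node, whose states agree on every edge. Codewords correspond to $(\log_2m)$-tuples of null vectors of the matrix. Their number $J$ therefore satisfies
$$\log J\ge(N/2)\log m\ge(r\log p)/60,\tag{A2.8}$$
and distinct codewords $T,T'$ have $|T\setminus T'|\ge\theta N$.

*Step 2: the link.* Choose $u_1\in(0,1]$ with $\ell'(u_1)\le\ell'(0)/2$. For $|u|\le u_1$, let
$$\eta(u)=\frac{\ell'(-u)-\ell'(u)}{\ell'(-u)+\ell'(u)}.$$
Then $|\eta(u)|<1$ and $|\eta(u)|\le C|u|$.

If the sign $Y$ has mean $\eta(u)$, the convex function $z\mapsto E\ell(Yz)$ has derivative zero at $u$. On $[u-1,u+1]$, its second derivative is at least $\mu_0=\min_{[-2,2]}\ell''$. Therefore
$$E\ell(Yz)-E\ell(Yu)\ge\mu_0\,g(z-u)\quad\text{for all }z\in\mathbb R,\tag{A2.9}$$
where $g(x)=x^2/2$ for $|x|\le1$ and $g(x)=|x|-1/2$ otherwise.

The function $g$ is even and convex. For independent fair signs $\sigma_j$, real numbers $y,y_j$, and any subset $I$ of the indices, Jensen's inequality and symmetry give
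$$Eg\Big(y+\sum_jy_j\sigma_j\Big)\ge Eg\Big(\sum_{j\in I}y_j\sigma_j\Big).\tag{A2.10}$$

*Step 3: the distributions.* Let $t=c_0r^2\varepsilon$, where $c_0\in(0,1]$ is fixed in Step 4. By (A2.2), $t\le1$. Each of the following strata has probability $1/2$.

In the *checking stratum*, $v=1$ and
$$X_{i,a}=\frac17\Big(\xi_i+\kappa_i\sum_{e\ni i}\zeta_{e,a_e}\Big).$$
Here $\kappa_i=1$ at bit nodes and $\kappa_i=-1$ at check nodes. The variables $\xi_i$ and $\zeta_{e,x}$, $x\in\mathbb A$, are independent fair signs. Degrees are at most six, so $|X_{i,a}|\le1$.

In the *signal stratum*, all covariates are independent fair signs. Independently of them, $v=\Psi(1/t)$ with probability $t$ and $v=0$ otherwise. In both strata the mean of $\Phi(v)$ is 1.

For a codeword $T$, let $f_T(X)=(u_1/r)\sum_{q\in T}X_q$. Under $P_T$, given the stratum, $X$ and $v$, let $Y$ have mean $I(v>0)\eta\{f_T(X)\}$. By (A2.9), $f_T$ minimizes $G$. Its coefficient vector has $l_1$ norm $u_1$, and for every $b$,
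$$G(b)-\min G\ge\mu_0\,E\,v\,g\{f_b(X)-f_T(X)\}.\tag{A2.11}$$

*Step 4: the information.* In the checking stratum, the two contributions of each edge to $f_T$ cancel. Hence
$$f_T=\frac{u_1}{7r}\sum_i\xi_i\quad\text{for every codeword }T,$$
and all the $P_T$ agree on this stratum. Let $Q$ be the same as $P_T$, except that $Y$ is conditionally fair throughout the signal stratum. In that stratum $f_T$ has second moment $u_1^2/r$. Even if the stratum is observed,
$$n\,\mathrm{KL}(P_T\|Q)\le Cnt/r=Cc_0\,r\log p.$$
By (A2.8), a sufficiently small $c_0$ makes this at most $\frac14\log J$. Also $J\ge16$.

*Step 5: the gap.* Let $T'\ne T$ with $|T'|\le r$, and let $b$ be supported in $T'$. There are three possibilities.

(a) Some node $i$ has no covariate in $T'$. In the checking stratum, the coefficient of $\xi_i$ in $f_b-f_T$ is then $-u_1/(7r)$. By (A2.10) and (A2.11), the excess risk is at least $c/r^2$.

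(b) Every node has a covariate in $T'$, hence exactly one, and the chosen states disagree on some edge $e$. Let $(i,a)\in T'$, where $i$ is an endpoint of $e$. In the checking stratum, the coefficients of $\zeta_{e,a_e}$ and $\xi_i$ in $f_b-f_T$ are
$$\kappa_ib_{i,a}/7\qquad\text{and}\qquad(b_{i,a}-u_1/r)/7.$$
One of them has absolute value at least $u_1/(14r)$. The excess risk is again at least $c/r^2$.

(c) The set $T'$ is another codeword. In the signal stratum, each $X_q$ with $q\in T\setminus T'$ has coefficient $-u_1/r$ in $f_b-f_T$. The sum of these terms lies in $[-1,1]$, where $g$ is quadratic. By (A2.10) and (A2.11), the excess risk is at least
$$\frac{\mu_0}2\,t\Psi(1/t)\cdot\frac{\theta Nu_1^2}{2r^2}\ge c\,r\varepsilon\,\Psi\{1/(r^2\varepsilon)\}=c\rho(r).$$

Finally, $r^{-2}\ge s_*^{-2}\ge\rho(s_*)$, and $\rho(r)\ge\rho(s_*)/2$ by (A2.1). So the gap is at least $c\rho(s_*)$ in all three situations. □

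All five lemmas are established, and Theorem 1 follows. ■

**Proof of Theorem 2:** Since $\Phi(u)/u\to\infty$, we have $\varepsilon_n\Psi(1/\varepsilon_n)\to0$, so a suitable $B_n$ exists. For large $n$, $S\subseteq[p]$ and $\|\beta^*\|_1\le B_n$.

Repeat the heavy-tail argument of Lemma 2, keeping the factor $E\Phi(w)$ in the two moment bounds. With probability at least $1-(np)^{-4}$,
$$\sup_{\|\beta\|_1\le B_n}|\hat L(\beta)-\hat L(\beta^*)-\mathcal E(\beta)|\le e_n:=C_k\max\{1,E\Phi(w)\}\gamma_n.$$
By the Borel–Cantelli lemma, almost surely this holds for all large $n$. It implies
$$\hat L(T)-\hat L([p])\le e_n\quad\text{if }T\supseteq S,\tag{A2.12}$$
$$\hat L(T)-\hat L([p])\ge L(T)-L^*-e_n\quad\text{for every }T.\tag{A2.13}$$

Let
$$\Delta'=\min_{q\in S}L\{([q]\cup S)\setminus\{q\}\}-L^*,$$
with $\Delta'=\infty$ if $S$ is empty. This number involves only the first $\max S$ covariates and does not depend on $n$. On the corresponding finite-dimensional space, $L$ is finite and convex with a unique minimizer, so its sublevel sets are compact. Each infimum in $\Delta'$ is thus attained at a point other than $\beta^*$, and $\Delta'>0$. For large $n$,
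$$e_n\le\tau<\Delta'-e_n.$$

We claim that the current set is $[q]\cup S$ when $q$ is examined. This holds for $q=p$. If $q\notin S$, then (A2.12) shows that $q$ is deleted. If $q\in S$, then (A2.13) shows that it is kept. Either way the next set is $[q-1]\cup S$. By induction, $\check S=S$.

For the uniform statement in Section A1.3, use the tuning of Section A1.2 and take $e_n=\tau=K\delta$, as Lemma 2 permits. The same induction succeeds with probability at least $1-1/p$ whenever $\Delta'>2K\delta$. The families in Lemmas 3 and 4 have their gap for every $T\not\supseteq S$, so the lower bound applies to that subclass. ■

**Proof of Theorem 3:** The derivation of (A2.3) did not use (A1.1), and it gives the result when $S\ne\emptyset$. If $S=\emptyset$, then on the event of Lemma 2 we have $\hat S=\emptyset$ and $\hat L(\hat\beta)\le\hat L(\beta^*)$. That lemma with $U=\{1\}$ gives $\mathcal E(\hat\beta)\le2K\rho(1)$. ■

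## References

Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher Complexities. *Annals of Statistics* **33,** 1497–1537.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, Classification, and Risk Bounds. *Journal of the American Statistical Association* **101,** 138–156.

Bousquet, O. (2002). A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes. *Comptes Rendus Mathématique* **334,** 495–500.

Dasgupta, S., Goldberg, Y., and Kosorok, M. R. (2019). Feature Elimination in Kernel Machines in Moderately High Dimensions. *Annals of Statistics* **47,** 497–526.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian Mean Estimators. *Annals of Statistics* **44,** 2695–2725.

Foster, D., Karloff, H., and Thaler, J. (2015). Variable Selection Is Hard. In *Conference on Learning Theory*.

Gallager, R. G. (1963). *Low-Density Parity-Check Codes*. MIT Press.

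Gao, M. and Aragam, B. (2025). Optimality and Computational Barriers in Variable Selection under Dependence. arXiv:2510.03990.

Guo, Y., Zhu, Z., and Fan, J. (2020). Best Subset Selection Is Robust against Design Dependence. arXiv:2007.01478.

Kubkowski, M. and Mielniczuk, J. (2019). Selection Consistency of Lasso-based Procedures for Misspecified High-dimensional Binary Model and Random Regressors. arXiv:1906.04175.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lepski, O. V. (1990). On a Problem of Adaptive Estimation in Gaussian White Noise. *Theory of Probability and Its Applications* **35,** 454–466.

Loh, P.-L. and Wainwright, M. J. (2017). Support Recovery without Incoherence: A Case for Nonconvex Regularization. *Annals of Statistics* **45,** 2455–2482.

Roy, S., Tewari, A., and Zhu, Z. (2023). Understanding Best Subset Selection: A Tale of Two C(omplex)ities. arXiv:2301.06259.

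Shen, X., Pan, W., Zhu, Y., and Zhou, H. (2013). On Constrained and Regularized High-dimensional Regression. *Annals of the Institute of Statistical Mathematics* **65,** 807–832.

Song, R., Kosorok, M., Zeng, D., Zhao, Y., Laber, E., and Yuan, M. (2015). On Sparse Representation for Optimal Individualized Treatment Selection with Penalized Outcome Weighted Learning. *Stat* **4,** 59–68.

Zhang, C., Chen, J., Fu, H., He, X., Zhao, Y.-Q., and Liu, Y. (2020). Multicategory Outcome Weighted Margin-based Learning for Estimating Individualized Treatment Rules (with supplementary materials). *Statistica Sinica* **30,** 1857–1879.

Zhang, X., Wu, Y., Wang, L., and Li, R. (2016). Variable Selection for Support Vector Machines in Moderately High Dimensions. *Journal of the Royal Statistical Society: Series B* **78,** 53–76.

Zhang, Y., Yang, S., Ye, W., Lipkovich, I., and Faries, D. E. (2026). Estimating Optimal Interpretable Individualized Treatment Regimes from a Classification Perspective Using Adaptive LASSO. arXiv:2601.05875.

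Zhao, P. and Yu, B. (2006). On Model Selection Consistency of Lasso. *Journal of Machine Learning Research* **7,** 2541–2563.
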